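# A Dichotomy for Weighted Model Integration on Tree-Like Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete probabilistic inference is efficient on graphs of bounded treewidth. Weighted model integration (WMI), its counterpart for models with real variables, is #P-hard even on paths, and the guarantees of existing solvers require shallow graphs. We ask which arithmetic constraints make treewidth sufficient again, and answer this question for every finite language of SMT(LRA) formulas. Either exact WMI takes quasi-polynomial time at every bounded treewidth, or unweighted model integration is #P-hard at a fixed treewidth, and on trees if the formulas are bivariate. The criterion is dynamical. The boundaries of the formulas move critical points along the real line by partial affine maps, and we prove that such maps either contain a horseshoe or have quasi-polynomial orbit growth. For languages of single inequalities the criterion is explicit and the tractable side is polynomial.

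## 1 INTRODUCTION

Weighted model integration (WMI) expresses probabilistic inference over discrete and continuous variables as integration over the solutions of a logical theory (Belle et al., 2015). In the discrete case, exact inference is polynomial whenever the primal graph has bounded treewidth, whatever its factors are. A basic goal of hybrid inference is to recover as much of this guarantee as possible.

Zeng and Van den Broeck (2019) took the first step. They observed that a real variable need only be instantiated at finitely many values between consecutive *critical points*, and obtained a quasi-polynomial algorithm for balanced trees. Their bound is super-exponential on paths, although their solver ran quickly there. Later work proved WMI #P-hard on paths and concluded that the diameter must be restricted as well as the treewidth (Zeng et al., 2020b).

That reduction invents new linear constraints for every instance. A probabilistic model usually repeats a few constraint templates, as a temporal model repeats its transition relation, and only the graph, the weights and the evidence vary. This raises the question of which templates permit efficient inference on all tree-like graphs, however deep.

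We give a complete classification. Each bivariate boundary of a template turns a critical point of one variable into a critical point of another, by an affine map defined on an interval. There are just two obstructions to efficient inference. One is a boundary that involves three or more variables. The other is a *horseshoe*: two compositions of the affine maps that send an interval to disjoint parts of itself. Either obstruction gives #P-hardness. In their absence, WMI takes quasi-polynomial time at every bounded treewidth.

The main difficulty is to bound the number of critical points knowing only that there is no horseshoe. The affine maps may generate a group of exponential growth, so the bound must come from their restricted domains. We prove a gap theorem for arbitrary finite sets of partial affine maps of the line: orbit growth is either exponential or at most quasi-polynomial.

## 2 BACKGROUND

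We work with quantifier-free formulas of linear real arithmetic, SMT(LRA), with rational coefficients.

**Definition 2.1.** Let $\theta$ be a theory over real variables $\mathbf x$ and Boolean variables $\mathbf b$, and let some literals $\ell$ carry polynomial weights $p_\ell$. The *weighted model integral* is

$$\mathrm{WMI}(\theta)=\sum_{\mathbf b}\int_{\theta(\mathbf x,\mathbf b)}\ \prod_{\ell:\ (\mathbf x,\mathbf b)\models\ell}p_\ell(\mathbf x)\,d\mathbf x .$$

*Model integration* (MI) is the case without weights.

**Definition 2.2. (Language)** A *language* $\Gamma$ is a finite set of SMT(LRA) formulas over real variables, called *templates*. A *$\Gamma$-theory* is a CNF whose literals are possibly negated

- templates applied to distinct real variables,
- univariate atoms with arbitrary rational constants, or
- Boolean variables.

Every real variable is bounded above and below by unit clauses.

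Literals of these three kinds may carry weights. Rational numbers are written in binary and exponents in unary. The *primal graph* joins two variables if they share a clause, or if both occur in one weighted literal or its weight. We write $N$ for the input size, $n$ for the number of variables, and $\omega\ge1$ for a bound on the treewidth of the primal graph. The language is fixed, and constants in $O(\cdot)$ may depend on it.

A Boolean variable can be replaced by the sign of a real variable in $(-1,1)$ without changing the integral or the graph (Zeng and Van den Broeck, 2019). We therefore assume that all variables are real.

**Known Guarantees.** The search algorithm of Zeng and Van den Broeck (2019) and the message-passing algorithm of Zeng et al. (2020a) apply to trees, with bounds exponential in the diameter. MI is #P-hard on paths, and on graphs of treewidth two and logarithmic diameter (Zeng et al., 2020b). Both reductions use multivariate atoms that depend on the instance, so they do not settle the complexity of any fixed language.

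## 3 STRUCTURE IN CONSTRAINT LANGUAGES

This section associates a dynamical system with a language and states the classification.

### 3.1 FACETS AND MOVES

The atoms of a template define a hyperplane arrangement. Its *chambers* are the components of the complement of the hyperplanes.

**Definition 3.1. (Facet and Move)** A *facet* of a template is a relatively open face of codimension one in its arrangement such that the template holds on exactly one of the two adjacent chambers. Its *arity* is the number of variables in its equation.

A facet of arity two has an equation $x_j=g(x_i)$ with $g$ affine and invertible, and it projects onto an open interval of the $x_i$-axis. The restriction of $g$ to this interval is a *move*, and so is the inverse of that restriction.

Let $k$ be the number of facets of arity two in $\Gamma$. A *word* is a sequence of moves, composed as partial maps. The *growth function* is

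$$\beta(n)=\max_{x\in\mathbb R}\ \bigl|\{h(x): h\text{ is a word of length at most }n\text{ defined at }x\}\bigr| .$$

It measures how many critical points a single one can generate in $n$ steps.

**Definition 3.2. (Tame Language)** A *horseshoe* is a pair of words that are defined on a bounded nonempty open interval $J$ and map it to disjoint subintervals of $J$. A language is *tame* if all its facets have arity at most two and it has no horseshoe.

A horseshoe forces $\beta(n)=2^{\Omega(n)}$.

**Example 3.3.** Consider the template $(0<x<1)\land(y<f(x))$.

For $f(x)=\min(2x,(x+1)/2)$, every move is a restriction of the bijection $f$ or of its inverse. Hence $\beta(n)\le 2n+1$ and the language is tame.

For $f(x)=\min(2x,2-2x)$, the moves $x\mapsto x/2$ and $x\mapsto1-x/2$ form a horseshoe on $(0,1)$.

### 3.2 THE DICHOTOMY

**Theorem 3.4. (Dichotomy)** *Let $\Gamma$ be a language whose templates have at most $r$ variables, where $r\ge2$.*

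1. *If $\Gamma$ is tame, the WMI of $\Gamma$-theories of treewidth at most $\omega$ can be computed exactly in time $2^{O(\omega\log^{8k+1}N)}$.*
2. *Otherwise, MI of $\Gamma$-theories of treewidth at most $r-1$ is #P-hard under polynomial-time Turing reductions.*

No language admits both conclusions unless #P has quasi-polynomial algorithms. Under that assumption, a bivariate language that is quasi-polynomial for unweighted trees is also quasi-polynomial for polynomial weights on all graphs of polylogarithmic treewidth.

Section 4 establishes the first part and Section 5 the second. Full proofs are in Appendix A.

## 4 INFERENCE IN TAME LANGUAGES

### 4.1 GROWTH OF CRITICAL POINTS

Our main technical result concerns the moves alone, and holds for real coefficients.

**Theorem 4.1. (Growth Gap)** *Take as moves any $k$ affine bijections between open intervals, together with their inverses. If there is no horseshoe, then for all $n\ge1$,*

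$$\beta(n)\le 2\,(2n+1)^{4k(4k+1)(\log_2n+4)^{8k}} .$$

The proof has three steps. First, the absence of a horseshoe yields a monotone coordinate in which the moves become translations. Translations commute, so this coordinate takes only polynomially many values on the points reached in $n$ steps.

Second, the coordinate may collapse whole intervals, so we pass to these intervals and repeat. The number of maps grows in this process, but the number of places where a map is cut off does not.

Third, we track the distances between these places. In each round the shortest connection that breaks is replaced only by connections more than twice as long. This limits the number of rounds to a power of $\log n$.

### 4.2 VARIABLE ELIMINATION

Assume that all facets have arity at most two. Extend each move to the closure of its domain, and call compositions of the extended moves *closed words*. Let $\mathcal G$ be the set of affine maps given by closed words of length at most $n$ that are defined somewhere.

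Choose $M$ so that all variables are confined to $[-M,M]$. Let $C_0$ consist of $\pm M$, the finite endpoints of the domains of moves, and the thresholds of the facets of arity one and of the univariate atoms in the input. Put

$$C=\{g(c):g\in\mathcal G,\ c\in C_0\text{ or }c\text{ is the fixed point of a map in }\mathcal G\text{ of slope}\ne1\}.$$

For a set $S$ of variables, let $\mathcal A_S$ be the arrangement of the hyperplanes $x_i=c$ and $x_j=g(x_i)$, for distinct $x_i,x_j\in S$, $c\in C$ and $g\in\mathcal G$.

A *factor* is the indicator of a clause or the contribution of one weighted literal. A *message* on $S$ is a product of distinct factors, integrated over $[-M,M]$ in each of its variables outside $S$. Let $\delta=O(N)$ be $n$ plus the sum of the degrees of the weights.

**Proposition 4.2.** *On each chamber of $\mathcal A_S$ inside $[-M,M]^S$, every message on $S$ agrees almost everywhere with a polynomial of degree at most $\delta$.*

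The pieces of all messages are thus known in advance. Algorithm 1 combines them with bucket elimination (Dechter, 1999) and with the interpolation step of Zeng and Van den Broeck (2019).

> **Algorithm 1: Elimination over Critical Arrangements**
>
> **Input:** a weighted $\Gamma$-theory. **Output:** its WMI.
>
> 1. Compute $\mathcal G$, $C$, and an elimination order of width at most $\omega$.
> 2. For each variable $y$ in this order, remove the factors and messages that mention $y$. Let $S$ be their other variables. On each chamber of $\mathcal A_S$:
>    - choose a grid of $(\delta+1)^{|S|}$ rational points;
>    - at each grid point, integrate the product of the removed functions over $y$;
>    - interpolate, and store the result as a piece of a new message on $S$.
> 3. Return the product of the remaining constants.

### 4.3 COMPLEXITY ANALYSIS

**Theorem 4.3. (Running Time)** *If all facets of $\Gamma$ have arity at most two, Algorithm 1 computes the WMI in $(N\beta(n))^{O(\omega)}$ bit operations.*

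Substituting Theorem 4.1 proves the first part of Theorem 3.4. If $\beta$ is polynomially bounded, the time is $N^{O(\omega)}$.

## 5 HARDNESS OF THE REMAINING LANGUAGES

A fixed inequality does not directly give an equality constraint of positive volume. We transmit information through inequalities by the identity

$$\int f^{(j)}(x)\,[x<c]\,dx=f^{(j-1)}(c),\tag{1}$$

which holds when $f$ has compact support and $f^{(j-1)}$ is absolutely continuous. Brackets denote indicators.

We weight the start of a chain of $d$ inequalities by the $d$-th derivative of a bump function. Each inequality removes one derivative and moves the bump. At the end we obtain exact copies of the bump at positions determined by the chain.

With a horseshoe, the position of a bump encodes a bit string, and chains that meet at one variable test the same string. With a facet of larger arity, a third variable shifts the bump by a prescribed amount.

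**Proposition 5.1.** *If $\Gamma$ has a horseshoe, MI of $\Gamma$-theories of treewidth at most $r-1$ is #P-hard.*

**Proposition 5.2.** *The same holds if $\Gamma$ has a facet of arity at least three.*

Together these prove the second part of Theorem 3.4.

## 6 APPLICATIONS

### 6.1 LANGUAGES OF INEQUALITIES

**Corollary 6.1.** *Let $\Gamma$ be a finite set of linear inequalities, each involving between two and $r$ variables. Suppose that each one is bivariate, with boundary $y=a_ix+b_i$, and that*

- *all $a_i$ are $\pm1$, or*
- *the maps $x\mapsto a_ix+b_i$ have a common fixed point.*

*Then WMI takes time $N^{O(\omega)}$. In every other case MI is #P-hard at treewidth $r-1$.*

For example, $\{y<x+1\}$ and $\{y<2x,\ y<3x\}$ are polynomial at every bounded treewidth, while $\{y<x+1,\ y<2x\}$ is #P-hard on trees.

The synthetic benchmarks of Zeng and Van den Broeck (2019) use only the boundaries $y=x\pm1$. They therefore lie in a polynomial-time class, including the paths for which the original bound is super-exponential.

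### 6.2 THE HOUSE PRICE MODEL

The house price model in the same paper can be written with two templates. One relates a price $p\in(0,3000)$ to an area $s\in(0,200)$ by

$$(p<10s+1000)\lor(p<20s+100).$$

The other relates two areas in $(0,200)$ by $s\le s'+c$, for a fixed $c>0$. We include the bounds in the templates.

The moves are a translation within $(0,200)$, the two pieces of an injection from $(0,145)$ into $(1000,3000)$, and their inverses. So $\beta$ is bounded, and these templates can be combined in any pattern of bounded treewidth at polynomial cost. Their three multivariate atoms, taken separately, form a hard language by Corollary 6.1. Tractability thus depends on where each boundary is active.

## 7 RELATED WORK

Language dichotomies are known for counting over finite domains (Bulatov, 2013; Cai and Chen, 2017). They concern unrestricted graphs, since bounded treewidth makes every such language tractable.

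For the language $\{x<y\}$, volumes of conjunctions count linear extensions (Stanley, 1986). These can be counted in polynomial time at bounded treewidth (Kangas et al., 2016), a precursor of the first case of Corollary 6.1. Already there, the exponent must depend on the treewidth unless FPT = W[1] (Eiben et al., 2019). Lee (2026) computes the volumes of Boolean quadric polytopes of series-parallel graphs in polynomial time. Those polytopes have facets of arity three, but they are specific conjunctions, whereas our theories allow arbitrary clauses and univariate evidence.

Proposition 4.2 uses the standard chamber decomposition of a projected polytope (Billera and Sturmfels, 1992). Proposition 5.2 follows Dyer and Frieze (1988) and Zeng et al. (2020b) in encoding sums of numbers as volumes.

Alternatives between horseshoes and simple behavior are classical for interval maps (Misiurewicz, 1979) and codimension-one foliations (Ghys et al., 1988). Claim A.1 below belongs to the family of invariant-measure theorems of Plante (1975), Margulis (2000), and Malicet and Militon (2023). Our refinement of collapsed intervals draws on the theory of levels (Cantwell and Conlon, 1981) and on graph immersions (Stallings, 1983). The closest growth result we know is a dichotomy for certain compactly generated pseudogroups induced by group actions (Álvarez López and Wolak, 2013). It does not cover maps cut off at arbitrary points, and we know of no earlier quasi-polynomial bound in that setting.

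## 8 CONCLUSIONS

We classified all finite SMT(LRA) languages by the complexity of exact WMI on tree-like graphs. Treewidth suffices for quasi-polynomial inference unless a facet involves three or more variables or the moves contain a horseshoe. In those cases the problem is #P-hard.

Two questions remain open. We do not know whether every tame language with rational coefficients has polynomial growth, which would make the tractable side polynomial throughout. We also do not know whether tameness is decidable in general. A horseshoe is a finite certificate of hardness, and Algorithm 1 is correct whether or not one exists.

## A PROOFS

### A.1 PROOF OF THEOREM 4.1

A *system* is a finite multigraph, with loops allowed, that has a bounded nonempty open interval $I_v$ at each vertex. An oriented edge $e:u\to v$ has an increasing affine map $g_e$ and a nonempty open interval $D_e\subseteq I_u$ with $g_e(D_e)\subseteq I_v$. The opposite orientation has map $g_e^{-1}$ and domain $g_e(D_e)$. Walks act as partial maps on the disjoint union of the $I_v$. A horseshoe of a system is one formed by two closed walks at a vertex.

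An edge is *flush on the left* if $\inf D_e=\inf I_u$ and $\inf g_e(D_e)=\inf I_v$, and similarly on the right. A *cut* is an unoriented edge together with a side on which it is not flush. An edge without cuts is *full*, and so is a walk made of such edges.

A full walk from $u$ to $v$ acts as the unique increasing affine bijection $I_u\to I_v$. In particular, a closed full walk acts as the identity.

A *coordinate* is a family of nondecreasing functions $\varphi_v:I_v\to\mathbb R$, not all constant, together with real numbers $c_e$, such that

$$\varphi_v(g_e(x))=\varphi_u(x)+c_e\qquad\text{for all }e:u\to v\text{ and }x\in D_e .$$

**Claim A.1.** *A system without a horseshoe has a coordinate.*

*Proof.* Split each $I_v$ into a left zone $(\inf I_v,\inf I_v+\varepsilon]$, the corresponding right zone, and a nonempty open middle $U_v$. Let $U$ be the union of the middles. For small $\varepsilon$, every oriented edge $e:u\to v$ is of one of three types:

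1. It is flush on the left, and maps the whole left zone of $u$ to points outside the right zone of $v$.
2. It is not flush on the left, and is undefined on that zone.
3. It is not flush on the left, and maps that whole zone into $U_v$.

Choose $\varepsilon$ so that the symmetric statement holds as well.

*Case 1: some orbit $O$ misses $U$.* By symmetry, assume that $O$ meets a left zone. Then $O$ lies entirely in left zones, and all edges leaving a vertex that it meets have type 1 or 2. At each such vertex put $p_v=\sup(O\cap I_v)$. An edge of type 1 maps $O\cap I_u$ onto $O\cap I_v$, so it maps $p_u$ to $p_v$.

Set $\varphi_v(x)=[x>p_v]$ at these vertices and $\varphi_v=1$ elsewhere. Edges that are flush on the left preserve $\varphi$. For every other edge, $\varphi=1$ on both its domain and its range. This is a coordinate with all $c_e=0$.

*Case 2: every orbit meets $U$.* We use Tarski's theorem (Wagon, 1985, Theorem 9.1). In a commutative monoid, write $a\le b$ if $a+c=b$ for some $c$. The theorem says that if $(m+1)a\not\le ma$ for all $m\ge0$, then there is an additive map $\mu$ to $[0,\infty]$ with $\mu(a)=1$.

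Take the monoid of finite multisets of open subintervals of the $I_v$. Two multisets are identified if, after deleting finitely many points, their pieces can be matched by walks. Let $a$ be the class of $U$.

Suppose that $\mu$ exists. Every point has a neighborhood that a walk maps into $U$. Hence every open interval whose closure lies in some $I_v$ has finite measure. Let $\varphi_v(x)$ be the signed measure of the interval from the midpoint of $I_v$ to $x$. Since $\mu$ is invariant and $\mu(U)=1$, this is a coordinate.

Otherwise $(m+1)a\le ma$ for some $m\ge1$, and iterating gives $2ma\le ma$. We derive a horseshoe. Let $Y$ consist of $m$ disjoint copies of $U$. There are a finite set $D\subset Y$ and injections $f_0,f_1:Y\setminus D\to Y$ with disjoint images, each given by a walk on every component of $Y\setminus D$.

For a binary string $\sigma$, let $f_\sigma$ apply these maps in the order listed. Strings of equal length have disjoint images. Call $\sigma$ *blocked* if its image meets $D$. At most $|D|$ strings of each length are blocked.

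Choose $t_0$ with $|D|\,2^{1-t_0}\le\frac12$. Let $P$ be the finite set of points at which some $f_\sigma$ with $|\sigma|=t_0$ is undefined. For $t\ge t_0$, a union bound shows that at least half the strings of length $t$ have no blocked prefix of length at least $t_0$. For each of these strings, $f_\sigma$ is given by a single walk on every component of $Y\setminus P$. All but $|P|$ of them have images that avoid $P$, and so induce a map from the finite set of components to itself.

For large $t$, two different strings $\sigma,\tau$ induce the same map. Let $J$ be a component that is periodic under this map, with period $q$. Then $f_\sigma^q$ and $f_\tau^q$ form a horseshoe on $J$, a contradiction. ∎

**Tokens.** Fix $x_0$ and $n$. Take a breadth-first tree on the points reachable from $x_0$ in at most $n$ moves. Choose an open interval $T_0\ni x_0$ so small that the words along the tree are defined on it and have pairwise disjoint images. These images are the *tokens*, and we must bound their number.

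A *carrier* is a system without a horseshoe in which:

- each token is placed in the interval of a vertex, and tokens at one vertex are disjoint;
- each tree edge is assigned an oriented edge that maps the parent token onto the child token;
- every vertex and every edge is used.

There is a carrier with at most two vertices and at most $4k$ cuts. Take vertices $+1$ and $-1$, each with a large symmetric interval. For each of the $k$ maps $g$, with slope of sign $s$, and each vertex $u$, add an edge $u\to su$ with map $x\mapsto su\,g(ux)$ on its largest possible domain. Place a token $T$ at the vertex $u$ given by the sign of its word's slope, as the interval $uT$. Delete whatever is unused. A horseshoe in this system would give one for the moves.

Put $Q=(2n+1)^{4k}$.

**Claim A.2.** *Let $\mathcal S$ be a carrier with $\nu$ vertices and at most $4k$ cuts. Either there are at most $Q\nu$ tokens, or there is a carrier $\mathcal S'$ that projects onto $\mathcal S$, compatibly with tokens and tree edges, such that:*

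- *(a) $\mathcal S'$ has more than $\nu$ and at most $Q\nu$ vertices. The vertices over $v$ have disjoint intervals inside $I_v$.*
- *(b) Each edge is a restriction of the edge below it. An oriented edge has at most one lift leaving any vertex.*
- *(c) Cuts project to cuts, injectively. In particular, all lifts of full edges are full.*

*Proof.* We first shrink $\mathcal S$. Call open intervals $J_v\subseteq I_v$ *admissible* if they contain their tokens and, whenever $e:u\to v$ is flush on a side in $\mathcal S$, the affine map $g_e$ matches the endpoints of $J_u$ and $J_v$ on that side. The $I_v$ are admissible. Taking suprema of left endpoints and infima of right endpoints preserves admissibility, so there is a smallest admissible family $(J_v)$.

Restrict the system to this family. Flush sides remain flush and no horseshoe appears. By Claim A.1 the restricted system has a coordinate $\varphi$.

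The $c_e$ sum to zero along closed full walks. By adding constants to the $\varphi_v$, we may therefore assume that $c_e=0$ on full edges. At most $4k$ edges are not full, and a tree path crosses each of them a signed number of times between $-n$ and $n$. Hence every token $T$ satisfies

$$\varphi(T)=\varphi(T_0)+\tau(T),$$

where $\tau$ takes at most $Q$ values.

If two tokens at one vertex have the same $\tau$, then two disjoint intervals have the same image under a monotone function. That function must be constant on them. So if $\varphi$ is not constant on $T_0$, each vertex holds at most $Q$ tokens, which is the first outcome.

Otherwise $\varphi$ is constant on every token. Give $\mathcal S'$ a vertex $(v,t)$ for each value $t$ of $\varphi_v$ on a token. Its interval is the interior of $\varphi_v^{-1}(t)$. When a tree edge uses $e:u\to v$ from a token of value $t$, include the restriction of $e$ as an edge $(u,t)\to(v,t+c_e)$, once only. This gives a carrier that satisfies (b) and all of (a) except the strict increase.

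For (c), consider such a lift, and let $D$ be the domain of $e$ after shrinking. Identify the lines at its two ends through $g_e$. Let $L_u$ and $L_v$ be the two level sets, so that $L_u\cap D=L_v\cap D\neq\emptyset$.

Suppose that $e$ is flush on the left, or that $D$ contains a point with $\varphi_u<t$. Then every point of $L_u$ or $L_v$ that lies to the left of a point of $L_u\cap D$ belongs to $D$. Hence

$$\inf L_u=\inf(L_u\cap D)=\inf L_v,$$

and the lift is flush on the left. A left cut can therefore occur only over a left cut, and only for $t=\min_D\varphi_u$. The right side is symmetric, which proves (c).

Finally, suppose that every vertex has just one lift. By (c), the intervals of $\mathcal S'$ are admissible. By minimality they equal the $J_v$, so all $\varphi_v$ are constant. This contradicts the definition of a coordinate. ∎

**Ports.** Each cut has two *ports*, located at the two ends of its edge. One more port is located at the vertex of $T_0$. Several ports may share a vertex. For ports $p,q$, let $d(p,q)$ be the length of a shortest full walk between their vertices, or $\infty$ if there is none.

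Put $\Lambda=\lfloor\log_2n\rfloor+2$, so that $2^\Lambda>2n$. For $0\le s\le\Lambda$, let $\kappa_s$ be the number of components of the graph on the ports that joins $p$ and $q$ when $d(p,q)<2^s$.

**Claim A.3.** *If $\mathcal S'$ in Claim A.2 has as many cuts as $\mathcal S$, then $(\kappa_0,\dots,\kappa_\Lambda)$ is lexicographically larger for $\mathcal S'$ than for $\mathcal S$.*

*Proof.* By (c) we can identify the cuts of the two carriers, and hence their ports. Primes refer to $\mathcal S'$, and $I'_p$ is the interval at port $p$ in $\mathcal S'$.

Call $(p,q)$ *preserved* if $d(p,q)<\infty$ and the full walks from $p$ to $q$ in $\mathcal S$ map $I'_p$ onto $I'_q$. This is an equivalence relation. Properties (a) and (c) give the following fact.

> (∗) Let a walk in $\mathcal S'$ start at port $p$ and project to a full walk with map $h$, ending at $v$. Then it ends at the unique vertex over $v$ with interval $h(I'_p)$. If a port $q$ lies at $v$ in $\mathcal S$, the walk ends at $q$ in $\mathcal S'$ exactly when $(p,q)$ is preserved.

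*Step 1: some pair with $d(p,q)\le2n$ is not preserved.* Suppose otherwise. Follow the tree path from $T_0$ to a token in $\mathcal S'$, and split it into segments at the edges whose projections are not full.

We show that every segment starts at a port. The first one does. Suppose that a segment starts at $p$ and is followed by a lift of a non-full edge $e$. Choose a cut of $e$, and let $q$ be its port at the initial end of $e$. Since $d(p,q)\le n$, the segment ends at $q$ by (∗). By (b), the next edge is the lift that bears the chosen cut. It therefore ends at a port.

By (a), two tokens share a vertex in $\mathcal S$ but not in $\mathcal S'$. Let their last segments start at ports $p$ and $q$. Then $d(p,q)\le2n$, so this pair is preserved. By (∗), the two segments end at the same vertex of $\mathcal S'$, a contradiction.

Let $\rho\le2n$ be the least distance $d$ of a pair that is not preserved.

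*Step 2: if $d'(p,q)\le2\rho$, then $(p,q)$ is preserved and $d(p,q)\le d'(p,q)$.* Take a shortest full walk from $p$ to $q$ in $\mathcal S'$. If its projection is full, both conclusions follow from (∗).

Otherwise, let $e$ be the first non-full edge of the projection, and let $p_1$ be the port of one of its cuts at its initial end. If $(p,p_1)$ were preserved, (∗) and (b) would force the walk along the lift that bears this cut. That is impossible for a full walk. So at least $\rho$ edges precede $e$. By symmetry, at least $\rho$ edges follow the last non-full edge of the projection. The length is then at least $2\rho+1$, a contradiction.

*Step 3.* Let $s$ be least with $\rho<2^s$. Then $s\le\Lambda$ and $2^s\le2\rho+1$. By Step 2, for every $i\le s$ the graph that defines $\kappa'_i$ is a subgraph of the one that defines $\kappa_i$, and it joins only preserved pairs. Thus $\kappa_i'\ge\kappa_i$. At $i=s$, a non-preserved pair at distance $\rho$ is joined in the old graph and lies in different components of the new one. Hence $\kappa'_s>\kappa_s$. ∎

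*Proof of Theorem 4.1.* Start from the carrier with at most two vertices and apply Claim A.2 repeatedly. The number of cuts never increases, so it takes at most $4k+1$ values.

The sequence $(\kappa_s)$ is nonincreasing, with entries in $\{1,\dots,8k+1\}$. It is determined by how many of its entries are at least $j$, for $j=2,\dots,8k+1$. So there are at most $(\Lambda+2)^{8k}$ such sequences.

By Claim A.3, the process produces at most $H=(4k+1)(\Lambda+2)^{8k}$ carriers. The last has at most $2Q^{H-1}$ vertices, so there are at most $2Q^H$ tokens. ∎

### A.2 PROOF OF PROPOSITION 4.2

Let $V\supseteq S$ contain the variables of the factors. Cut $[-M,M]^V$ into open boxes by the hyperplanes $x_i=c$ with $c\in C_0$. Each side of a box is either contained in the domain of a given move or disjoint from it. Cut each box further by the hyperplanes $x_j=g(x_i)$, for all $i\ne j$ and all moves $g$ whose domain contains its $x_i$-side.

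The resulting open polytopes meet no facet of any literal. So each literal is constant almost everywhere on each polytope, and the integrand is almost everywhere a polynomial there. It suffices to treat the closure $P$ of one such polytope.

Let $F$ be a nonempty face of $P$. Its affine hull is defined by equations $x_i=c$ with $c\in C_0$, and equations $x_j=g(x_i)$ in which $x_i$ lies in the closed domain of $g$ throughout $F$. View the latter as the edges of a multigraph on $V$.

Call a component *rigid* if it has an equation $x_i=c$, or a simple cycle whose composition is not the identity. Such a cycle has a fixed point, so its slope is not $1$. Paths and simple cycles give maps in $\mathcal G$. Hence each variable in a rigid component is constant on $F$, with value in $C$. Every other component contributes exactly one dimension to $F$.

If $\dim F<|S|$, then a variable of $S$ lies in a rigid component, or two variables of $S$ share a component. In both cases the projection $\pi$ onto the variables $S$ maps $F$ into a hyperplane of $\mathcal A_S$.

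Now let $x$ range over a chamber. A vertex of the fiber $P_x=P\cap\pi^{-1}(x)$ lies in the relative interior of a face $F$ on which $\pi$ is injective. By the preceding paragraph, $\dim F=|S|$ and the boundary of $\pi(F)$ misses the chamber. So the whole chamber lies in the interior of $\pi(F)$.

The vertices of $P_x$ are therefore affine functions of $x$, indexed by a fixed set of faces, and their incidences with the facets of $P$ do not vary. One combinatorial triangulation serves for all the fibers. The integral over a simplex is its volume times the average of the integrand. The volume is a polynomial in $x$ of degree at most $n$, because its determinant has constant sign. The average is a polynomial in $x$ of degree at most that of the integrand. ∎

### A.3 PROOF OF THEOREM 4.3

**Size of the arrangements.** Let $E$ be the set of finite endpoints of the domains of moves, so $|E|\le4k$. If a step of a closed word uses an endpoint of its domain, it lands in $E$. After the last such step, the trajectory follows an ordinary word. So closed words of length at most $n$ reach at most $b=(4k+1)\beta(n)$ points from any starting point.

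The domain of a closed word is a closed interval. If it is nonempty and is not $\mathbb R$, it has an endpoint that some prefix maps into $E$. Hence each map in $\mathcal G$ comes from a closed word defined at one of the at most $(4k+1)b$ points reachable from $E\cup\{0\}$.

The map is determined by that point, its image and the slope. There are at most $(2n+1)^k$ slopes, so

$$|\mathcal G|\le(4k+1)\,b^2(2n+1)^k .$$

Breadth-first search on these triples lists $\mathcal G$. Thus $\mathcal A_S$ has $(N\beta(n))^{O(1)}$ hyperplanes, with coefficients of $N^{O(1)}$ bits.

For $|S|\le\omega+1$, the chambers can be enumerated in time $(N\beta(n))^{O(\omega)}$. Linear programming finds a rational cube of bit size $N^{O(1)}$ inside each chamber, and hence a grid. The elimination order takes time $n^{O(\omega)}$ (Arnborg et al., 1987).

**Correctness.** We represent each factor and message by its polynomials on the chambers, which changes it only on a null set. Let $x$ be in a chamber of $\mathcal A_S$. The line on which only $y$ varies lies in no hyperplane of $\mathcal A_{S\cup\{y\}}$. On this line the product is an explicit piecewise polynomial, which we integrate exactly.

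By dominated convergence, the result is continuous in $x$ on the chamber. It agrees almost everywhere with the message, so it equals the polynomial of Proposition 4.2 at every grid point. Interpolation recovers that polynomial, and Fubini's theorem gives the final answer.

**Size of the numbers.** The value at a grid point $x$ is a sum of integrals over fibers $P_x$. For a face that gives a vertex of $P_x$, every non-rigid component contains a variable of $S$. So all vertex coordinates lie in $C\cup\{g(x_i):g\in\mathcal G,\ x_i\in S\}$. This set has a common denominator $L$ of $(N\beta(n))^{O(1)}$ bits.

Triangulate the fibers without new vertices and integrate over the simplices. The denominator of the value divides $L^\delta\,\delta!$ times the product of all denominators in the weights. Its absolute value is at most $2^{N^{O(1)}}$. These bounds hold for every message, so sizes do not compound during elimination. Each step takes $(N\beta(n))^{O(\omega)}$ bit operations. ∎

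### A.4 PROOF OF PROPOSITION 5.1

We begin with two tools that both reductions use.

**Bumps.** A *bump of order $d$* on a compact rational interval is the density $B$ of a sum of $d+1$ independent, identically distributed uniform variables, rescaled to that interval. It is nonnegative and piecewise polynomial. Its derivative $B^{(d-1)}$ is absolutely continuous, and $B^{(d)}$ is a rational step function computable in polynomial time.

**Removing step weights.** Suppose that single variables are weighted by rational step functions. Replace each negative value $-a$ by $as$. The integral becomes a polynomial in $s$ of degree at most $n$, so its value at $s=-1$ follows from its values at $s=1,\dots,n+1$.

A nonnegative step weight on $x$ is simulated by a new variable $z$ with clauses $(x\in I)\Rightarrow(0<z<a)$, one for each piece $I$ with value $a$. This is the device of Zeng and Van den Broeck (2019), and it adds only leaves to the primal graph.

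The oracle answers in our reductions have polynomial length. Each region is, up to a null set, a disjoint union of polytopes defined by univariate bounds and at most one further inequality per link of the construction. The links form a tree pattern, so the variable–inequality incidence graph is a forest. Every nonzero minor is then, up to sign, a product of coefficients. Consequently all vertices have a common denominator of polynomial length.

**Claim A.4.** *Given a horseshoe, there are a compact rational interval $K$ and words $a_0,a_1$ of equal length $L$ and equal slope $\lambda$ that map $K$ to disjoint subintervals of $K$. They share an initial sequence of moves, and after each later step their images of $K$ are disjoint.*

*Proof.* The four compositions of two horseshoe words have disjoint images in $J$. The closures of the middle two images lie in $J$. Choose a compact rational interval $K\subset J$ that contains both. Composing the corresponding two words in both orders gives words $u,v$ of equal length and slope that map $K$ to disjoint subintervals of $K$.

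Let $u_t,v_t$ be the affine maps of their prefixes of length $t$, and let $t_0$ be the last index with $u_{t_0}=v_{t_0}$. Replace the first $t_0$ moves of $v$ by those of $u$. Only finitely many points satisfy $u_t(x)=v_t(x)$ for some $t>t_0$.

The $2^j$ compositions of $j$ words from $\{u,v\}$ have disjoint images of $K$. For large $j$, one of these images misses all the exceptional points. Precomposing with a high power of $u$ gives a word $h$ for which $h(K)$ is so short that $u_t(h(K))$ and $v_t(h(K))$ are disjoint for all $t>t_0$. Take $a_0=u\circ h$ and $a_1=v\circ h$. ∎

**Claim A.5.** *Let $A$ be a compact rational interval in the domain of a move $g$. On $A\times g(A)$, a positive constant multiple of $[y<g^{-1}(y')]$ is obtained, almost everywhere, by integrating $r-2$ auxiliary variables out of a $\Gamma$-theory.*

*Proof.* Over each point of $A$ lies a point of the facet. Near that point, the template agrees almost everywhere with one side of the facet. By compactness, $A$ splits into finitely many rational intervals $A_i$, with rational boxes $Z_i$ for the other variables, such that the template or its negation expresses $y<g^{-1}(y')$ on $A_i\times g(A_i)\times Z_i$.

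On $A_i\times g(A_j)$ with $i\ne j$, univariate atoms decide the comparison. Shrink the $Z_i$ to a common volume, padding with unused variables if necessary. Confine the auxiliary variables to $Z_i$ when $y\in A_i$. ∎

We use only finitely many instances of this claim. So we may give them all the same constant, and we omit it below.

**The reduction.** Counting the independent sets of a graph is #P-hard (Provan and Ball, 1983). Let the graph have vertices $1,\dots,m$. Put $d=mL$, and let $B$ be a bump of order $d$ on $K$. For $\sigma\in\{0,1\}^m$, let $a_\sigma$ apply $a_{\sigma_1},\dots,a_{\sigma_m}$ in order. The intervals $a_\sigma(K)$ are disjoint.

For each graph edge $e$ we build a chain $y_0,\dots,y_d$. All chains share their last variable $y_d=x\in K$. The links of a chain form $m$ blocks of length $L$. Block $i$ allows only $a_1$ if $i\in e$, and allows both words otherwise.

At each link, an allowed word supplies a *transition* $(A,g)$. Here $g$ is its next move, and $A$ is the image of $K$ under its preceding moves in the block. Equal transitions are counted once. By Claim A.4, the sources $A$ at a link are equal or disjoint, and the targets $g(A)$ of distinct transitions are disjoint.

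Fix a unit interval $\Delta$ that is disjoint from all these intervals. Link $t$ permits exactly the following cases:

- For one of its transitions, $y_{t-1}\in A$, $y_t\in g(A)$ and $y_{t-1}<g^{-1}(y_t)$.
- We have $y_{t-1}\in\Delta$ and, if $t<d$, also $y_t\in\Delta$.

Claim A.5 expresses each link by a CNF of constant size on at most $r$ variables. In the second case we confine the auxiliary variables to a box of the same common volume. The primal graph has treewidth at most $r-1$.

Weight $y_0$ by $\xi B^{(d)}$ on $K$, where $\xi$ is a parameter. Weight $y_t$ by $\alpha^{-(d-t)}$ on the target of a transition of slope $\alpha$. On $\Delta$, all weights are $1$.

Let $F_t=\sum_h B\circ h^{-1}$, where $h$ ranges over the allowed sequences of the first $t$ moves. We claim that the message to $y_t$ from assignments that avoid $\Delta$ is $\xi F_t^{(d-t)}$. This holds for $t=0$.

For the inductive step, take a summand $f$ of $F_{t-1}$ and a transition $(A,g)$. The support of $f$ either lies in $A$ or misses $A$. In the first case, (1) gives

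$$\alpha^{-(d-t)}\int_A f^{(d-t+1)}(y)\,[y<g^{-1}(y')]\,dy=(f\circ g^{-1})^{(d-t)}(y'),$$

and the right side vanishes outside $g(A)$. In the second case the contribution is zero. This proves the claim.

The assignments in $\Delta$ contribute $1$. So the chain of $e$ sends to $x$ the message

$$1+\xi\sum_{\sigma:\ \sigma_i=1\text{ for both }i\in e}B(a_\sigma^{-1}(x)).$$

Let $\epsilon(\sigma)$ be the number of edges with both ends selected by $\sigma$. On $a_\sigma(K)$, the product of the messages is $(1+\xi B\circ a_\sigma^{-1})^{\epsilon(\sigma)}$. Elsewhere it is $1$. For $q\ge1$, the coefficient of $\xi^q$ in the WMI is therefore

$$|\lambda|^m\Bigl(\int B^q\Bigr)\,S_q,\qquad\text{where } S_q=\sum_\sigma\binom{\epsilon(\sigma)}q .$$

The factor before $S_q$ is positive and computable in polynomial time. Interpolating in $\xi$ yields every $S_q$ with $q\ge1$, and $S_0=2^m$. The number of independent sets is $\sum_q(-1)^qS_q$. ∎

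### A.5 PROOF OF PROPOSITION 5.2

Take a rational point of the facet as the origin. In a small cube around it, the template agrees almost everywhere with one side of a hyperplane

$$y=\alpha x+\boldsymbol\gamma\cdot\mathbf z,\qquad \alpha\gamma_1\ne0,$$

where $\mathbf z$ lists the remaining variables. Negation gives the other side.

We reduce from the #P-hard problem of counting the subsets of positive integers $a_1,\dots,a_m$ with sum $T$, where $0\le T\le\sum_i a_i$. Build a chain $x_0,y_1,x_1,\dots,y_m,x_m$, confined to the cube, with links

$$x_{i-1}<(y_i-\boldsymbol\gamma\cdot\mathbf z_i)/\alpha,\qquad y_i<\alpha x_i+\boldsymbol\gamma\cdot\mathbf z'_i .$$

Its treewidth is at most $r-1$.

Confine the first coordinate of $\mathbf z_i$ to the union of $[-\varepsilon,\varepsilon]$ and its translate by $\eta a_i\alpha/\gamma_1$. Confine all other coordinates of $\mathbf z_i$ and $\mathbf z_i'$ to $[-\varepsilon,\varepsilon]$. Weight $x_0$ by $B^{(2m)}$, where $B$ is a bump of order $2m$ on $[-\varepsilon,\varepsilon]$.

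Let $X_0$ have density $B$, and let the $\mathbf Z_i,\mathbf Z'_i$ be uniform on their ranges, all independently. Define

$$Y_i=\alpha X_{i-1}+\boldsymbol\gamma\cdot\mathbf Z_i,\qquad X_i=(Y_i-\boldsymbol\gamma\cdot\mathbf Z'_i)/\alpha .$$

Choose $\eta=1/(c\sum_ia_i)$ and $\varepsilon=\eta/(cm)$, where $c$ is a large constant that depends on $\Gamma$. Then all these random variables stay inside the cube, and the two intervals in each union are disjoint. Moreover,

$$\Bigl|X_m-\eta\sum_i\sigma_ia_i\Bigr|<\eta/2,$$

where the independent fair bits $\sigma_i$ record which interval is chosen.

Each link has the form $[s<as'+b(\mathbf z)]$, where $s$ and $s'$ are consecutive chain variables. If the random variable for $s$ has density $f$, the one for $s'$ has density

$$\tilde f(s')=|a|\,\mathbb E f(as'+b(\mathbf Z)).$$

By (1), the link turns a message $f^{(j)}$ into a known nonzero multiple of $\tilde f^{(j-1)}$. After $2m$ links, the message is a known nonzero multiple of the density of $X_m$.

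Add the constraint $|x_m-\eta T|<\eta/2$. The WMI is now a known nonzero multiple of the number of subsets with sum $T$. We remove the step weight as in Section A.4. ∎

### A.6 PROOF OF COROLLARY 6.1

The facet of an inequality is its whole boundary. If some inequality involves three or more variables, Proposition 5.2 applies. Otherwise all moves are defined on all of $\mathbb R$.

If all slopes are $\pm1$, a word of length at most $n$ has the form $x\mapsto\pm x+\sum_in_ib_i$ with integers $|n_i|\le n$. If there is a common fixed point, the map of a word is determined by its slope. In both cases $\beta(n)\le2(2n+1)^k$, and Theorem 4.3 gives time $N^{O(\omega)}$.

In the remaining case, some move $g$ is a contraction with a fixed point $p$, and some move $h$ satisfies $h(p)\ne p$. Let $J$ be a bounded open interval that contains $p$ and $h(p)$. For large $j$, the words $g^j$ and $h\circ g^j\circ h^{-1}$ form a horseshoe on $J$, and Proposition 5.1 applies. ∎
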